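\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{Cor}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The worst-case ancilla dimension in the\\ quantum Max-Flow Min-Cut theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (arXiv:2110.00905) introduced a quantum maximum flow based on teleportation. He proved that its ratio to the quantum min-cut tends to $1$ when every edge receives a maximally entangled ancilla of dimension $n\to\infty$. In this paper, we determine how large $n$ has to be. Let $m\geq 96$ and $0<\eps\leq 1/2$, and let $L=\log(m/\eps)$ be sufficiently large. We give a series-parallel network with at most $m$ edges on which the ratio is below $1-\eps$ whenever $\log n\leq L\min\{m,\log L\}/400$. Conversely, $\log n\geq CL\min\{m,\log L\}$ suffices for every network with $m$ edges, whatever its capacities. Hence the ancilla dimension needed to reach half of the min-cut is $m^{\Theta(\log\log m)}$ in the worst case. The lower bound is elementary. The upper bound $O(L\log L)$ uses the zero-free half-plane for the Riemann zeta function from a 2026 preprint of OpenAI; without it we obtain $O(L^2)$. For exact equality, with $m$ large and capacities at most $D$, where $D\geq m^2$, the worst-case ancilla dimension is $D^{\Theta(m)}$, both for Yu's flow and for the rank of the tensor network.
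\end{abstract}

\section{Introduction}

In a classical network, some flow always attains the capacity of a minimum cut \cite{FF56}. In a quantum network, capacities are dimensions. They multiply across a cut and they must be integers, so their arithmetic can keep the flow away from the min-cut.

Calegari et al.\ first asked whether the rank of a tensor network equals its min-cut \cite{CFW10}. Cui et al.\ found counter-examples, and proved equality for independently chosen tensors when all capacities are powers of one integer \cite{CFS16}. Rounding the capacities down to powers of $2$ then shows that the ratio of flow to cut is at least $2^{-m}$ on a network with $m$ edges \cite{CJYZ16,BYC20}. Hastings \cite{Has17} and Gesmundo, Landsberg and Walter \cite{GLW18} studied networks with identical tensors in large dimension. Gesmundo, Lysikov and Steffan computed the rank of the bridge graph for a wide range of capacities \cite{GLS24}. The work closest to ours is that of Yu \cite{Yu21}. He defined a quantum maximum flow $QMF$ that describes teleportation protocols, and considered the network $n\cN$ obtained by multiplying all capacities of $\cN$ by $n$. He showed that $QMF(n\cN)$ equals the min-cut $QMC(n\cN)$ for infinitely many $n$. His argument also gives $QMF(n\cN)/QMC(n\cN)=1-O_{\cN}(1/n)$. The implied constant depends on the capacities, and neither this constant nor the first $n$ giving equality is estimated there.

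This paper shows how far these statements can be made uniform. Write $L=\log(m/\eps)$. For $m\geq96$, $0<\eps\leq 1/2$ and large $L$, we prove that the number $\log n$ of ancilla ebits per edge needed to guarantee a ratio of $1-\eps$ on all networks with $m$ edges is
\begin{align*}
\Theta\big(L\cdot\min\{m,\log L\}\big).
\end{align*}
For fixed $\eps$, the dimension is $m^{\Theta(\log\log m)}$. For fixed $m\geq 96$, the convergence is uniform in the capacities, but its worst-case rate is $n^{-\Theta(1/m)}$. With ancillas of polynomial dimension, the ratio can be as small as $\exp(-m^{1-o(1)})$, even on networks where a protocol that re-encodes at the vertices attains the min-cut with no ancilla. We also show that the first $n$ giving exact equality is $D^{\Theta(m)}$ in the worst case, when $m$ is large and the capacities are at most $D$, with $D\geq m^2$. This last result holds for the rank as well.

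The lower bound comes from a network that forces the value of a good flow to have too many divisors. Most of the work goes into showing that this obstruction is the worst one. We approximate a real flow on all edges at once, using qubits and a single list of $O(L)$ small dimensions. To choose this list we use the zero-free half-plane of \cite{OAI26}, stated below as Theorem \ref{qrh}. No other step needs it, and without it the upper bound is $O(L\min\{m,L\})$.

Section \ref{prelim} fixes the definitions and states the results we quote. Section \ref{lower} proves the lower bound, and Section \ref{upper} proves the matching upper bound. Section \ref{exact} treats exact equality. Section \ref{om} interprets the lower bound as a separation between two kinds of protocols.

\section{Preliminaries and Notations}\label{prelim}

We write $\log$ for the logarithm to base $2$, $\ln$ for the natural logarithm, and $\|x\|$ for the distance from $x$ to the nearest integer. The set of positive integers is $\mathbb{N}$. Throughout, $G=(V,E)$ is a finite simple undirected graph with distinct vertices $s$ and $t$. A cut is a partition of $V$ that separates $s$ from $t$, and we identify it with the set of edges that cross it.

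\subsection{Classical flows}

\begin{dfn}
A classical flow is a real function $x$ on the oriented edges such that $x_{u,v}=-x_{v,u}$, and $\sum_v x_{u,v}=0$ for all $u\notin\{s,t\}$. Its value is $\sum_v x_{s,v}$. A rounding of $x$ is a classical flow $z$ with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ for all $e$.
\end{dfn}

The value equals the net flow across any cut. We use three standard facts.

\begin{thm}[\cite{FF56,Sch03}]\label{classical}
\leavevmode
\begin{enumerate}
\item[(i)] Given capacities $c_e>0$, the largest value of a classical flow with $|x_e|\leq c_e$ is the least total capacity of a cut. Every maximum flow saturates every minimum cut.
\item[(ii)] Every classical flow is a convex combination of its roundings.
\item[(iii)] Every classical flow $x$ is a positive combination of at most $|E|$ unit flows along simple cycles and simple paths joining $s$ and $t$, each using only oriented edges with $x_e>0$. If $x$ is integral, it is a sum of such unit flows, with repetitions allowed.
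\end{enumerate}
\end{thm}

\subsection{Quantum flows and the quantum min-cut}

A network $\cN=(G,d,s,t)$ has capacities $d:E\to\mathbb{N}_{\geq2}$. The ends of an edge $e$ share a maximally entangled state of dimension $d_e$. Adding an ancilla of dimension $n$ to every edge gives $n\cN=(G,nd,s,t)$. The quantum min-cut $QMC(\cN)$ is the least product of the capacities in a cut.

\begin{dfn}[\cite{Yu21}]
A quantum flow assigns $f_{u,v}\in\mathbb{N}$ to every oriented edge, so that $f_{u,v}f_{v,u}\leq d_{u,v}$ on every edge and $\prod_v f_{u,v}=\prod_v f_{v,u}$ for all $u\notin\{s,t\}$. Its value is $|f|=\prod_v f_{s,v}/f_{v,s}$. The largest value is denoted by $QMF(\cN)$. The flow is strict if $f_{v,s}=1$ and $f_{t,v}=1$ whenever these are defined.
\end{dfn}

Placing a tensor at every vertex other than $s,t$ and contracting gives a linear map from the edges at $s$ to the edges at $t$. Its largest possible rank is denoted by $\widetilde{QMF}(\cN)$, and it is at most $QMC(\cN)$ \cite{CFS16}.

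A \emph{routing} is a finite family of simple paths from $s$ to $t$, each labelled by a prime, such that the labels of the paths through any edge $e$ have product at most $d_e$. Its value is the product of all labels. The next lemma uses the decomposition by primes from \cite{Yu21}.

\begin{lem}\label{routing}
$QMF(\cN)$ is the largest value of a routing. In particular, it is an integer, it is attained by a strict flow, and $QMF(\cN)\leq\widetilde{QMF}(\cN)$.
\end{lem}
\begin{proof}
Let $f$ be a quantum flow and $p$ a prime. The exponents of $p$ in $f_{u,v}/f_{v,u}$ form an integral classical flow, whose value is the exponent of $p$ in $|f|$. Decompose it by Theorem \ref{classical}(iii), keep only the paths from $s$ to $t$, and label them by $p$. Doing this for every $p$ gives a routing of value at least $|f|$.

Conversely, multiplying the labels of a routing on each oriented edge gives a strict flow of the same value. Placing the identity of $\mathbb{C}^p$ along each path labelled $p$ gives tensors whose contraction has this value as its rank.
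\end{proof}

A \emph{rational flow} is a function $g$ on the oriented edges, with positive rational values, such that $\log g$ is a classical flow. For a fraction in lowest terms, put $H(a/b)=ab$. Then $H(gg')\leq H(g)H(g')$ and $|\log g|\leq\log H(g)$. As in \cite{Yu21}, we may send the numerator of $g_e$ forwards and its denominator backwards. This shows that
\begin{align}\label{height}
H(g_e)\leq d_e\ \text{ for all } e\quad\Longrightarrow\quad QMF(\cN)\geq\prod_v g_{s,v}.
\end{align}

\subsection{Two results from number theory}

Let $\tau^*(X)$ be the largest number of divisors of a positive integer not exceeding $X$.

\begin{thm}[{Wigert; see \cite[Theorem 317]{HW}}]\label{wigert}
As $X\to\infty$, $\ \log\tau^*(X)\leq(1+o(1))\log X/\log\log X$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.1]{OAI26}}]\label{qrh}
The Riemann zeta function has no zero with real part greater than $7/8$.
\end{thm}

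Theorem \ref{qrh} is used only in Lemma \ref{pool}. Any constant less than $1$ in place of $7/8$ would serve.

\section{Lower bound on the ancilla dimension}\label{lower}

We begin with a small network that loses a factor $1-1/A$ for a long range of ancilla dimensions.

\begin{dfn}
Let $A\geq2$ be an integer, let $a_1,\dots,a_k\in\{A+1,\dots,2A\}$, and put $b_i=\lceil 2A^2/a_i\rceil$. The chain $\cC(a_1,\dots,a_k)$ has vertices $s=v_0,v_1,\dots,v_k=t$, with $v_{i-1}$ joined to $v_i$ by two paths of length two. Both edges of the first path have capacity $a_i$, and both edges of the second have capacity $b_i$.
\end{dfn}

A chain has $4k$ edges, all of capacity at most $2A$. Moreover,
\begin{align}\label{chaincut}
QMC(n\cC)=n^2\min_i a_ib_i,\qquad 2A^2\leq a_ib_i<2A^2(1+1/A).
\end{align}

\begin{lem}\label{chain}
Let $N\in\mathbb{N}$ and $X=4A^2N^2$. Suppose that $4\tau^*(X)\leq A^{1/2}$ and $NX<A^{k/2}$. Then some chain $\cC=\cC(a_1,\dots,a_k)$ satisfies
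\begin{align*}
QMF(n\cC)<(1-1/A)\,QMC(n\cC)\qquad\text{for all } n\leq N.
\end{align*}
\end{lem}
\begin{proof}
We count the tuples $(a_1,\dots,a_k)$ for which the conclusion fails. Suppose that $n\leq N$ and that $F=QMF(n\cC)$ is at least $(1-1/A)QMC(n\cC)$. Then $F$ is an integer, and $F\leq X$.

Every path of an optimal routing uses exactly one of the two branches between $v_{i-1}$ and $v_i$. Hence, for each $i$, we have $F=x_iy_i$ with integers $x_i\leq na_i$ and $y_i\leq nb_i$. By \eqref{chaincut},
\begin{align*}
a_i\geq\frac{x_i}{n}\geq\frac{F}{n^2b_i}\geq a_i\Big(1-\frac1A\Big)\frac{2A^2}{a_ib_i}>a_i\Big(1-\frac2A\Big)\geq a_i-4.
\end{align*}
So $a_i$ lies in $[x_i/n,\,x_i/n+4)$ for some divisor $x_i$ of $F$. Given $n$ and $F$, this leaves at most $4\tau^*(X)$ choices for each $a_i$. The number of tuples for which the conclusion fails is therefore at most $NX(4\tau^*(X))^k<A^k$, while there are $A^k$ tuples in all.
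\end{proof}

Let $\cN$ consist of $r$ copies of this chain, with all sources identified and all sinks identified. Each path of a routing stays in one copy, and the copies can be cut independently. Thus $QMF$ and $QMC$ both multiply over the copies, and
\begin{align}\label{parallel}
\frac{QMF(n\cN)}{QMC(n\cN)}<\Big(1-\frac1A\Big)^r\leq e^{-r/A}\qquad\text{for all }n\leq N.
\end{align}
Choosing the parameters gives our lower bound.

\begin{thm}\label{mainlower}
There is an absolute constant $L_0$ with the following property. Let $m\geq96$, $0<\eps\leq1/2$ and $L=\log(m/\eps)\geq L_0$. Then there is a series-parallel network $\cN$, with at most $m$ edges and capacities at most $m/\eps$, such that
\begin{align*}
QMF(n\cN)<(1-\eps)\,QMC(n\cN)
\end{align*}
for every $n\in\mathbb{N}$ with $\log n\leq L\min\{m,\log L\}/400$.
\end{thm}
\begin{proof}
Put
\begin{align*}
k=\lfloor\min\{m/8,\log L\}\rfloor,\qquad r=\Big\lfloor\frac{m}{4k}\Big\rfloor,\qquad A=\Big\lfloor\frac{r}{2\eps}\Big\rfloor,\qquad N=\lfloor A^{k/12}\rfloor.
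\end{align*}
For large $L$ we have $k\geq12$ and $2^L/(32\log L)\leq A\leq 2^{L-1}$. In particular, $\log A=(1+o(1))L$ as $L\to\infty$, uniformly in $m$.

Since $k\geq 12$, the number $X=4A^2N^2$ is at most $4A^{k/3}$. Hence $NX\leq4A^{5k/12}<A^{k/2}$. Also $\log X\leq 2+\frac13L\log L$, so Theorem \ref{wigert} gives $\log\tau^*(X)\leq(\frac13+o(1))L$. Thus $4\tau^*(X)\leq A^{1/2}$ for large $L$, and Lemma \ref{chain} applies.

The network $\cN$ in \eqref{parallel} has $4kr\leq m$ edges and capacities at most $2A\leq m/\eps$. For $n\leq N$ its ratio is less than $e^{-2\eps}\leq1-\eps$. Finally, $k\geq\min\{m,\log L\}/16$ and $\log A\geq L/2$, so every $n$ in the statement satisfies $n\leq A^{k/12}$.
\end{proof}

A single network defeats all the ancilla dimensions in this range. Choosing $n$ to suit the network therefore does not help.

\section{A uniform quantum maximum flow minimum cut theorem}\label{upper}

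In this section, $\cN$ has at most $m$ edges, where $m\geq2$, and $0<\eps\leq1/2$. We show that $QMF(\cN)\geq(1-\eps)QMC(\cN)$ as soon as all capacities are large enough. We may assume that $G$ is connected: if $s$ and $t$ lie in different components then both quantities are $1$, and otherwise the other components play no role. Put
\begin{align*}
L=\log(m/\eps)\geq 2,\qquad\eta=\frac{\eps}{2m},\qquad c_e=\log d_e-\eta.
\end{align*}

\subsection{Reduction to fractional parts}

Qubits can supply the integer part of a classical flow. It is therefore enough to match its fractional part, and only on edges that have no room to spare.

\begin{lem}\label{finish}
Let $x$ be a maximum classical flow for the capacities $c_e$. Suppose that $g$ is a rational flow such that every edge $e$, oriented so that $x_e\geq0$, satisfies one of the following:
\begin{enumerate}
\item[(a)] $g_e\in\mathbb{N}$, $\ \log g_e\leq x_e$, and $\|x_e-\log g_e\|\leq\eta$;
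\item[(b)] $x_e+2\log H(g_e)+1\leq\log d_e$.
\end{enumerate}
Then $QMF(\cN)\geq(1-\eps)QMC(\cN)$.
\end{lem}
\begin{proof}
Let $y=x-\log g$. By Theorem \ref{classical}(ii), there is a random rounding $z$ of $y$ with mean $y$. If $e$ satisfies (a), then $|z_e-y_e|>\eta$ has probability at most $\eta$. Since $m\eta<1$, we can fix a rounding with $|z_e-y_e|\leq\eta$ on all such edges. Consider the rational flow $g'=2^zg$.

If $e$ satisfies (a), then $y_e\geq0$, so $z_e\geq0$ and $g'_e$ is an integer. Also $|\log g'_e-x_e|\leq\eta$, which gives $g'_e\leq d_e$. If $e$ satisfies (b), then
\begin{align*}
\log H(g'_e)\leq|z_e|+\log H(g_e)\leq x_e+1+2\log H(g_e)\leq\log d_e.
\end{align*}
So \eqref{height} applies to $g'$.

Take a cut saturated by $x$. Its edges have $x_e=\log d_e-\eta$, so they violate (b) and must satisfy (a). The value of $\log g'$, measured on this cut, is at least $\log QMC(\cN)-2m\eta$. Hence $QMF(\cN)\geq2^{-\eps}QMC(\cN)\geq(1-\eps)QMC(\cN)$.
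\end{proof}

When $m$ is small, we can afford a separate dimension for each path.

\begin{lem}\label{smallm}
There is an absolute constant $C_1$ such that, if $\log d_e\geq C_1mL$ for all $e$, then $QMF(\cN)\geq(1-\eps)QMC(\cN)$.
\end{lem}
\begin{proof}
Write a maximum flow as $x=\sum_j\xi_jz^{(j)}$, with at most $m$ unit flows $z^{(j)}$ as in Theorem \ref{classical}(iii). Let $K=\lceil2m/\eta\rceil$. The logarithms of $K,K+1,\dots,2K$ span an interval of length $1$ with gaps at most $2/K$. So there are integers $a_j\in[K,2K]$ with $\|\xi_j-\log a_j\|\leq\eta/m$.

Put $g_e=\prod_ja_j^{z_e^{(j)}}$ and $w=m\log(2K)=O(mL)$. If $x_e\geq0$, then $g_e$ is an integer, $\log g_e\leq w$, and $\|x_e-\log g_e\|\leq\eta$. Thus (a) holds if $x_e\geq w$. Otherwise (b) holds, provided that $\log d_e\geq3w+1$. Now apply Lemma \ref{finish}.
\end{proof}

When $m$ is large, we have to use the same short list of dimensions throughout the network. We first choose the list, then show that it can be used many times, and finally fit it into the graph.

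\subsection{A short list of small dimensions}

\begin{dfn}
Integers $\alpha_1,\dots,\alpha_\ell$ are spread modulo $q$ if, for every nonzero $h\in\mathbb{Z}/q\mathbb{Z}$, the set
\begin{align*}
J_h=\{j:\|h\alpha_j/q\|\geq1/20\}
\end{align*}
has at least $1000\ln q$ elements.
\end{dfn}

The next proof uses a smoothed sum over primes, in the manner of Ankeny's bound for the least quadratic non-residue \cite{Ank52}.

\begin{lem}\label{pool}
Let $q$ be a sufficiently large integer and $\ell=\lceil20000\ln q\rceil$. There are integers $a_1,\dots,a_\ell$ in $[2,(\ln q)^{40}]$ such that the integers $\alpha_j$ nearest to $q\log a_j$ are spread modulo $q$.
\end{lem}
\begin{proof}
Let $\Lambda$ be the von Mangoldt function and $y=(\ln q)^{20}$. For real $u$, Mellin inversion gives
\begin{align*}
\sum_{a\geq 2}\Lambda(a)a^{-iu}e^{-a/y}=-\frac1{2\pi i}\int_{\operatorname{Re}z=2}\frac{\zeta'}{\zeta}(z+iu)\,\Gamma(z)\,y^z\,dz.
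\end{align*}
In the strip $15/16\leq\operatorname{Re}z\leq2$, we have
\begin{align*}
\frac{\zeta'}{\zeta}(z)+\frac1{z-1}=\sum_{\rho:\,|\operatorname{Im}(\rho-z)|\leq1}\frac1{z-\rho}+O\big(\ln(|\operatorname{Im}z|+2)\big).
\end{align*}
The sum is over nontrivial zeros and has $O(\ln(|\operatorname{Im}z|+2))$ terms \cite[Lemma 12.1 and Theorem 10.13]{MV07}. By Theorem \ref{qrh}, each term has modulus at most $16$. We move the line of integration to $\operatorname{Re}z=15/16$, crossing only the pole at $z=1-iu$. Since $\Gamma$ decays exponentially on vertical lines, we obtain
\begin{align}\label{primesum}
\sum_{a\geq 2}\Lambda(a)a^{-iu}e^{-a/y}=\Gamma(1-iu)\,y^{1-iu}+O\big(y^{15/16}\ln(|u|+2)\big).
\end{align}
For $|u|\leq10q$ the error is $o(y)$, and the terms with $a>y^2$ contribute $o(1)$.

Choose a random integer $a\in[2,y^2]$ with probability proportional to $\Lambda(a)e^{-a/y}$. Apply \eqref{primesum} with $u=0$, and with $u=2\pi h/\ln2$ for integers $1\leq h\leq q$. In the second case $u>9$, so $|\Gamma(1-iu)|^2=\pi u/\sinh(\pi u)<10^{-10}$. For large $q$, it follows that
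\begin{align*}
|\Ex\cos(2\pi h\log a)|\leq1/100\qquad(1\leq h\leq q).
\end{align*}
Fix $1\leq h\leq q/2$ and let $Z=\cos(2\pi h\log a)$. The bounds for $h$ and $2h$ give
\begin{align*}
\Ex\big[(Z+\tfrac13)(Z-1)\big]\geq\frac16-\frac1{200}-\frac1{150}>0.15.
\end{align*}
The expression in brackets is at most $4/3$, and it is positive only if $Z<-1/3$. So with probability at least $1/10$ we have $Z<-1/3$, and hence $\|h\log a\|>3/10$. If $\alpha$ is the integer nearest to $q\log a$, then $|h\alpha/q-h\log a|\leq1/4$, so in this event $\|h\alpha/q\|\geq1/20$.

Take $\ell$ independent copies of $a$. By the Chernoff bound, $|J_h|<1000\ln q$ has probability at most $q^{-250}$. Since $J_{-h}=J_h$, a union bound finishes the proof.
\end{proof}

\subsection{Reusing the list}

Consider finitely many \emph{registers}, each holding a subset of $\{1,\dots,\ell\}$. A \emph{gate} is an ordered pair of distinct registers. A \emph{move} at a gate replaces their two sets by any two sets with the same union and the same intersection. Write $\alpha(S)=\sum_{j\in S}\alpha_j$.

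Once two sets differ in enough places, a random move makes the sum in the first register nearly uniform modulo $q$, as for the subset sums of Erd\H{o}s and R\'enyi \cite{ER65}. The difficulty is that forcing the sum at one gate may spoil later gates. We control this with a pessimistic estimator \cite{Rag88}.

\begin{lem}\label{exchange}
Let $q\geq4$, and let $\alpha_1,\dots,\alpha_\ell$ be spread modulo $q$. Fix a sequence of at most $q$ gates. There are initial sets and a rule for choosing moves with the following property. At each gate in turn, given any target $\beta$, which may depend on the earlier moves, the rule makes a move after which the set $S$ in the first register satisfies $\alpha(S)\equiv\beta\pmod q$.
\end{lem}
\begin{proof}
We compare with a reference process. At each gate, independently for each $j$, it exchanges the membership of $j$ between the two registers with probability $1/2$.

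For $h\not\equiv0$, let $D_{k,h}$ be the number of $j\in J_h$ that belong to exactly one of the two registers of gate $k$ just before that gate. For a configuration $\sigma$ of all registers, put
\begin{align*}
\Phi_i(\sigma)=\sum_{k\geq i}\ \sum_{h\not\equiv0}\Ex\big[2^{-D_{k,h}}\big],
\end{align*}
where the reference process is started from $\sigma$ just before gate $i$.

The reference process preserves the uniform distribution on configurations. So the average of $\Phi_1$ is at most $q^2(3/4)^{1000\ln q}\leq q^{-285}$. We start from a configuration with $\Phi_1\leq q^{-285}$, and maintain the bound
\begin{align}\label{invariant}
\Phi_i(\sigma)\leq(1+1/q)^{i-1}q^{-285}
\end{align}
for the configuration $\sigma$ before gate $i$.

Assume \eqref{invariant}. As $i\leq q$, its right side is at most $q^{-284}$. The terms with $k=i$ are determined by $\sigma$, so
\begin{align}\label{differ}
D_{i,h}\geq284\log q\geq400\ln q\qquad\text{for all }h\not\equiv0.
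\end{align}
Let $\Delta$ be the symmetric difference of the two sets at gate $i$. A move is described by bits $\xi_j$ for $j\in\Delta$, where $\xi_j=1$ means that $j$ goes to the first register. Let $S$ be the resulting set in that register, and let $\mathcal{E}$ be the event $\alpha(S)\equiv\beta\pmod q$.

Suppose that the bits are independent, with means $p_j\in[1/3,2/3]$. For $j\in J_h\cap\Delta$,
\begin{align*}
\big|1-p_j+p_je^{2\pi\mathrm{i}h\alpha_j/q}\big|^2=1-4p_j(1-p_j)\sin^2\frac{\pi h\alpha_j}{q}\leq1-\frac89\sin^2\frac\pi{20}\leq e^{-1/50}.
\end{align*}
By \eqref{differ}, every nontrivial Fourier coefficient of the distribution of $\alpha(S)$ modulo $q$ has modulus at most $q^{-4}$. Fourier inversion gives
\begin{align}\label{hit}
|q\Pr(\mathcal{E})-1|\leq q^{-3}.
\end{align}

Now let the bits be uniform, and let $\Psi(\xi)$ be one of the terms of $\Phi_{i+1}$, evaluated after the move. Different indices $j$ evolve independently in the reference process. Hence $\Psi(\xi)$ is a positive constant times $\prod_{j\in\Delta}\psi_j(\xi_j)$, where each $\psi_j$ takes values in $[1/2,1]$. Under the probability measure $\Pr_\Psi$ proportional to $\Psi$, the bits are therefore independent with means in $[1/3,2/3]$. Applying \eqref{hit} to both measures, we get
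\begin{align*}
\Ex[\Psi\mid\mathcal{E}]=\Ex[\Psi]\,\frac{\Pr_\Psi(\mathcal{E})}{\Pr(\mathcal{E})}\leq\frac{1+q^{-3}}{1-q^{-3}}\,\Ex[\Psi]\leq(1+1/q)\,\Ex[\Psi].
\end{align*}
A uniform move is one step of the reference process, so $\Ex[\Phi_{i+1}]\leq\Phi_i(\sigma)$. Summing over the terms gives $\Ex[\Phi_{i+1}\mid\mathcal{E}]\leq(1+1/q)\Phi_i(\sigma)$. Thus some move meets the target and maintains \eqref{invariant}.
\end{proof}

\subsection{From a network to a sequence of gates}

To apply Lemma \ref{exchange}, we need an order in which to treat the edges that carry a large flow.

\begin{lem}\label{blocks}
Let $\theta\geq\ln m$, and suppose that $c_e>2\theta$ for all $e$. There are a maximum classical flow $x$ and an ordered partition of $V$ into connected blocks such that:
\begin{enumerate}
\item[(i)] every edge inside a block has $|x_e|\leq2\theta$;
\item[(ii)] every edge from an earlier block to a later one has $x_e>\theta$;
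\item[(iii)] the block of $s$ comes strictly before the block of $t$.
\end{enumerate}
\end{lem}
\begin{proof}
Among the maximum flows, choose $x$ to minimize $\sum_{e\in E}\cosh x_e$. Draw an arc from $u$ to a neighbour $v$ whenever $x_{u,v}\geq-\theta$. The blocks are the strongly connected components of this digraph, in topological order. No arc goes from a later block to an earlier one, which is (ii).

Suppose that $x_{u,v}>2\theta$ on an edge inside a block. There is a simple directed path from $v$ to $u$, and it does not use this edge. Adding the edge gives a cycle on which $x_e\geq-\theta>-c_e$. We may decrease $x$ slightly along this cycle and still have a maximum flow. By minimality, the sum of $\sinh x_e$ along the cycle is at most $0$. But this sum is at least $\sinh2\theta-(m-1)\sinh\theta$, which is positive because $\sinh2\theta\geq e^\theta\sinh\theta$. This contradiction proves (i).

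By (i), a saturated cut contains no edge inside a block. So $s$ and $t$ lie in different blocks. The value of $x$ is positive, so $x$ is positive along some path from $s$ to $t$. Together with (ii), this gives (iii).
\end{proof}

\begin{lem}\label{largem}
Let $a_1,\dots,a_\ell\geq2$ be integers such that the integers $\alpha_j$ nearest to $q\log a_j$ are spread modulo $q$, where $q\geq m\ell/\eta$. Put $\theta=2\sum_j\log a_j$. If $\log d_e\geq6\theta+1$ for all $e$, then $QMF(\cN)\geq(1-\eps)QMC(\cN)$.
\end{lem}
\begin{proof}
We have $\theta\geq\ell\geq\ln q\geq\ln m$ and $c_e>2\theta$. Take $x$ and the blocks from Lemma \ref{blocks}. Call an edge \emph{external} if it joins two blocks, and orient it towards the later block. Call the other edges \emph{internal}.

\emph{Step 1: wires.} Let $R$ be a rounding of $x/\theta$. Then $|R_e|\leq2$ on internal edges, and $1\leq R_e\leq2x_e/\theta$ on external edges. Decompose $R$ into unit flows by Theorem \ref{classical}(iii). They traverse external edges only forwards. By Lemma \ref{blocks}(iii), any of them that uses an external edge is a path from $s$ to $t$.

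For each external edge $e$, select one such path $\omega(e)$ through $e$. We call the selected paths \emph{wires}. There are at most $m$ wires, and at most $|R_e|$ of them use any edge $e$. A wire visits blocks in increasing order, so it leaves each block at most once. Since every external edge lies on a wire, none enters the block of $s$ or leaves the block of $t$.

\emph{Step 2: gates.} Give every wire a register, and add one spare register. Treat the blocks in order. The block of $t$ has no gates. In any other block $B$, choose a rooted spanning tree, with root $s$ if $s\in B$. List the external edges leaving $B$ as $e_1,\dots,e_p$, so that their tails $u_1,\dots,u_p$ appear in depth-first preorder, with repetitions allowed. The wires $\omega(e_1),\dots,\omega(e_p)$ are distinct. The gates of $B$ are
\begin{align*}
(\omega(e_1),\omega(e_2)),\ \dots,\ (\omega(e_{p-1}),\omega(e_p)).
\end{align*}
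If $s\in B$, we append a gate whose first register is $\omega(e_p)$ and whose second is the spare register, and we put $u_{p+1}=s$. There are at most $m\leq q$ gates in all.

\emph{Step 3: targets.} Let $\hat x$ be a rounding of $qx$. Write $S(\omega,B)$ for the set held by the wire $\omega$ after the gates of $B$. We use Lemma \ref{exchange} to arrange that every external edge $e$, leaving a block $B$, satisfies
\begin{align}\label{congruence}
\sum_{\omega\ni e}\alpha(S(\omega,B))\equiv\hat x_e\pmod q.
\end{align}
At the $i$-th gate of $B$, choose the target for $\omega(e_i)$ so that \eqref{congruence} holds for $e_i$. This is possible because no later gate of $B$ involves $\omega(e_i)$, and no gate of $B$ involves the other wires through $e_i$.

There remains the edge $e_p$ when $s\notin B$. In this case the wires entering $B$ are exactly the wires leaving it, and the moves in $B$ preserve the total of $\alpha$ over these wires. The flow $\hat x$ is also conserved on $B$. By induction, \eqref{congruence} holds on all edges entering $B$, and we have arranged it on $e_1,\dots,e_{p-1}$. So it holds on $e_p$.

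\emph{Step 4: the rational flow.} For each $j$ we define an integral classical flow $z^{(j)}$, as the sum of the following contributions.
\begin{itemize}
\item A wire carries one unit on its edges inside $B$ if it holds $j$ before the gates of $B$. It carries one unit on its edge leaving $B$ if it holds $j$ after those gates.
\item If the $i$-th gate of $B$ transfers $j$ from its first register to its second, we send one unit along the tree path from $u_i$ to $u_{i+1}$. For the opposite transfer, we send the unit in the opposite direction.
\end{itemize}
A wire changes its set only at the gates of blocks that it visits. So, apart from $s$ and $t$, the first contribution is unbalanced only at the tails $u_i$, where the second contribution cancels the imbalance. Thus $z^{(j)}$ is a classical flow.

The vertices below a tree edge form an interval in preorder, and this interval does not contain the root. Hence each tree edge lies on at most two of the paths from $u_i$ to $u_{i+1}$. Counting the wires as well, we find that $|z^{(j)}_e|\leq4$ on internal edges. Put
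\begin{align*}
g_e=\prod_{j=1}^\ell a_j^{z_e^{(j)}}.
\end{align*}

On an internal edge, $|x_e|\leq2\theta$ and $\log H(g_e)\leq2\theta$. So condition (b) of Lemma \ref{finish} holds.

On an external edge, $g_e$ is an integer and $\log g_e\leq R_e\theta/2\leq x_e$. The left side of \eqref{congruence} differs from $q\log g_e$ by at most $m\ell/2$, and $|\hat x_e-qx_e|<1$. Therefore
\begin{align*}
\|x_e-\log g_e\|\leq\frac{m\ell/2+1}{q}\leq\eta.
\end{align*}
So condition (a) holds, and Lemma \ref{finish} completes the proof.
\end{proof}

Combining Lemmas \ref{smallm}, \ref{pool} and \ref{largem}, we obtain the upper bound.

\begin{thm}\label{mainupper}
There is an absolute constant $C$ with the following property. Let $m\geq2$, $0<\eps\leq1/2$ and $L=\log(m/\eps)$. If $\cN$ has at most $m$ edges and $\log d_e\geq CL\min\{m,\log L\}$ for all $e$, then
\begin{align*}
QMF(\cN)\geq(1-\eps)\,QMC(\cN).
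\end{align*}
This statement relies on Theorem \ref{qrh}. The version with $\min\{m,L\}$ in place of $\min\{m,\log L\}$ does not.
\end{thm}
\begin{proof}
Lemma \ref{smallm} gives the bound $O(mL)$. Let $q=q_0\lceil m/\eps\rceil^4$, where $q_0$ is an absolute integer so large that Lemma \ref{pool} applies and $\ell\leq\sqrt q/2$. Then $q/\ell\geq2\sqrt q\geq2m^2/\eps=m/\eta$. So Lemma \ref{largem} applies with
\begin{align*}
\theta=O(\log q\,\log\log q)=O(L\log L).
\end{align*}

To avoid Theorem \ref{qrh}, choose $\ell$ residues modulo $q$ uniformly and independently. For $h\not\equiv0$, each $h\alpha_j/q$ is uniform on a nontrivial finite subgroup of $\mathbb{R}/\mathbb{Z}$. So $j\in J_h$ with probability at least $1/2$, and the Chernoff bound again gives a spread list. As $a$ runs through the integers in $[2q,4q]$, the number $q\log a$ increases by $q$ in steps smaller than $1$. Hence every residue is realized by some $a_j\in[2q,4q]$. Now Lemma \ref{largem} applies with $\theta=O(L^2)$.
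\end{proof}

Let $\nu(m,\eps)$ be the least $n_0$ such that $QMF(n\cN)\geq(1-\eps)QMC(n\cN)$ for all $n\geq n_0$ and all networks $\cN$ with at most $m$ edges. The capacities of $n\cN$ exceed $n$, so Theorems \ref{mainlower} and \ref{mainupper} give the following.

\begin{Cor}\label{tight}
For $m\geq96$, $0<\eps\leq1/2$ and $L=\log(m/\eps)\geq L_0$,
\begin{align*}
\log\nu(m,\eps)=\Theta\big(L\min\{m,\log L\}\big),
\end{align*}
with absolute implied constants. In particular, $\nu(m,1/2)=m^{\Theta(\log\log m)}$ as $m\to\infty$. For fixed $m\geq96$, $\ \nu(m,\eps)=\eps^{-\Theta(m)}$ as $\eps\to0$. The lower bounds and this last assertion do not rely on Theorem \ref{qrh}.
\end{Cor}

\section{Ancilla dimension for exact equality}\label{exact}

Letting $\eps\to0$ in Theorem \ref{mainlower} shows that the first $n$ with $QMF(n\cN)=QMC(n\cN)$ has no bound in terms of the number of edges alone. We now bound it in terms of the capacities. The upper bound is a quantitative form of the main theorem of \cite{Yu21}.

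\begin{lem}\label{product}
If $n$ is a multiple of $\prod_{e\in E}d_e$, then $QMF(n\cN)=QMC(n\cN)$.
\end{lem}
\begin{proof}
Let $x$ be an extreme point of the set of maximum classical flows for the capacities $\log(nd_e)$, and put $g=2^x$. By \eqref{height}, it suffices to show that $g_e$ is rational and $H(g_e)\leq nd_e$ for all $e$. This is clear on saturated edges.

The unsaturated edges contain no cycle, because $x$ is extreme. They contain no path from $s$ to $t$, because $x$ is maximum. Deleting an unsaturated edge $e$ from its tree therefore leaves a subtree containing neither $s$ nor $t$. Every edge leaving this subtree, other than $e$, is saturated. Conservation gives $g_e=n^ka/b$ with $k\in\mathbb{Z}$, where $a$ and $b$ are products of the capacities $d_{e'}$ over disjoint sets of edges $e'\neq e$. In particular, $abd_e$ divides $n$.

Orient $e$ so that $k\geq0$. If $k\geq2$, then $g_e\geq n^2/b\geq nd_e$, which is impossible on an unsaturated edge. If $k=1$, then $g_e$ is an integer less than $nd_e$. If $k=0$, then $H(g_e)\leq ab\leq n$.
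\end{proof}

For the lower bound, we use the known rank defect of the bridge graph. The next lemma is a special case of \cite[Corollary 1.2]{GLS24}, and we include a direct proof.

\begin{lem}\label{bridge}
Let $a,b,w\in\mathbb{N}$ satisfy $w-1/w<b/a<w$, with $w\geq 2$. For all linear maps $M:\mathbb{C}^b\to\mathbb{C}^a\otimes\mathbb{C}^w$ and $M':\mathbb{C}^w\otimes\mathbb{C}^a\to\mathbb{C}^b$, the map $(I_a\otimes M')(M\otimes I_a)$ has rank less than $ab$.
\end{lem}
\begin{proof}
We may assume that $M$ is injective, so its image has codimension $wa-b$. The requirement $\phi\otimes\mathbb{C}^w\subseteq\operatorname{im}M$ imposes at most $w(wa-b)<a$ linear conditions on $\phi\in\mathbb{C}^a$. So it has a nonzero solution $\phi$. Since $wa>b$, there is also a nonzero $\kappa\in\ker M'$. The vector $\phi\otimes\kappa$ lies in the image of $M\otimes I_a$ and in the kernel of $I_a\otimes M'$.
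\end{proof}

\begin{thm}\label{mainexact}
For every network with at most $m$ edges and capacities at most $D$, some $n\leq D^m$ satisfies
\begin{align*}
QMF(n\cN)=\widetilde{QMF}(n\cN)=QMC(n\cN).
\end{align*}
If $m$ is sufficiently large and $D\geq m^2$, then there is such a network with
\begin{align*}
QMF(n\cN)\leq\widetilde{QMF}(n\cN)<QMC(n\cN)\qquad\text{for all }n\leq D^{m/100}.
\end{align*}
\end{thm}
\begin{proof}
The first statement follows from Lemmas \ref{routing} and \ref{product}.

For the second, let $k=\lfloor(m-5)/8\rfloor\leq\sqrt D$. For large $m$, there are at least $D^{5/6}$ primes up to $D$. So there are at least $(D^{5/6}/k)^k\geq D^{k/3}$ distinct products of $k$ such primes. Their natural logarithms lie in $[0,k\ln D]$. Hence two of these products, $P<P'$, satisfy
\begin{align*}
0<1-P/P'\leq\ln(P'/P)\leq\frac{k\ln D}{D^{k/3}-1}\leq D^{-k/4}.
\end{align*}

By a link of capacity $p$ we mean a path of two edges, each of capacity $p$. Take vertices $s,t,u,v$, and join $u$ to $v$ by an edge of capacity $2$. Join $s$ to $u$, and also $v$ to $t$, by $k+1$ links whose capacities are $2$ and the $k$ prime factors of $P$. Join $u$ to $t$, and also $s$ to $v$, by $k$ links whose capacities are the prime factors of $P'$. This network $\cN$ has $8k+5\leq m$ edges.

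Put $w=2n$, $a=n^kP'$ and $b=wn^kP$. For large $m$ and $n\leq D^{m/100}$, we have $w^2<D^{k/4}$, and so $w-1/w<b/a<w$. Therefore
\begin{align*}
QMC(n\cN)=\min\{ab,\,wa^2,\,wb^2\}=ab.
\end{align*}
Absorb the tensors in the middle of the links into those at $u$ and $v$. The contraction of $n\cN$ then has the form considered in Lemma \ref{bridge}, so its rank is less than $ab$.
\end{proof}

\section{Operational meaning of the lower bound}\label{om}

By Lemma \ref{routing}, $QMF$ is the largest dimension that can be sent by splitting a system into subsystems and teleporting each one along a path. A more general protocol may also re-encode the system at intermediate vertices. On our networks, this extra freedom removes the need for ancillas.

\begin{lem}\label{recode}
Let $\cN$ consist of parallel copies of a chain. For every $n\geq1$, a deterministic protocol with local operations and classical communication sends a system of dimension $QMC(n\cN)$ through $n\cN$. Moreover, $\widetilde{QMF}(n\cN)=QMC(n\cN)$.
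\end{lem}
\begin{proof}
It suffices to treat one chain $\cC$. Let $Q=QMC(n\cC)$. By \eqref{chaincut}, the vertex $v_{i-1}$ can embed $\mathbb{C}^Q$ isometrically in $\mathbb{C}^{na_i}\otimes\mathbb{C}^{nb_i}$. It teleports the two factors along the two branches, and $v_i$ undoes the embedding. The same embeddings and their adjoints define tensors whose contraction has rank $Q$.
\end{proof}

Rounding the capacities down to powers of $2$ and routing qubits always gives $QMF\geq2^{-m}QMC$. Ancillas of polynomial dimension cannot guarantee much more, even when re-encoding attains the min-cut.

\begin{Cor}\label{poly}
Fix $B\geq1$. As $m\to\infty$, there are series-parallel networks $\cN$ with at most $m$ edges such that $\widetilde{QMF}(n\cN)=QMC(n\cN)$ for all $n$, while
\begin{align*}
\frac{QMF(n\cN)}{QMC(n\cN)}\leq\exp\big(-m^{1-o(1)}\big)\qquad\text{for all }n\leq m^B.
\end{align*}
\end{Cor}
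\begin{proof}
Take $N=\lfloor m^B\rfloor$, $A=\lfloor m^{5B/\log\log m}\rfloor$, $k=\lceil2\log\log m\rceil$ and $r=\lfloor m/(4k)\rfloor$. Then $X=4A^2N^2=m^{2B+o(1)}$. Theorem \ref{wigert} gives $\tau^*(X)\leq A^{2/5+o(1)}$. Also $NX=m^{3B+o(1)}$, whereas $A^{k/2}=m^{5B+o(1)}$. So Lemma \ref{chain} applies for large $m$. Since $r/A=m^{1-o(1)}$, the claim follows from \eqref{parallel} and Lemma \ref{recode}.
\end{proof}

\section{Conclusion}

The convergence in Yu's theorem is uniform in the capacities, but polynomial ancillas are not enough for it. Using the zero-free half-plane of \cite{OAI26}, we have shown that the obstruction coming from the number of divisors gives the worst-case number of ancilla ebits up to a constant factor, in the range of Corollary \ref{tight}. We have not determined the leading constant. The upper bound of Theorem \ref{mainupper} also holds for $\widetilde{QMF}$, by Lemma \ref{routing}, but the matching lower bound concerns only teleportation flows.

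\end{document}
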